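# Near-Optimal Incentives for Drifting Preferences in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning for a principal who makes repeated offers to a myopic agent whose hidden acceptance threshold drifts. With $K$ incentive levels and $L$ preference changes, the known exact reduction to an MDP has $O(K^{2(L+1)})$ states. We show that a policy within $\epsilon$ per step of the Bayes optimum can be computed in time $\mathrm{poly}(n)\,2^{O(\log L\,\log^2(L/\epsilon))}$, where $n$ is the input length. The prior and costs are arbitrary, and the drift may depend on the offers and responses. A similar bound holds for birth–death dynamics whose stationary probabilities have polynomially bounded ratio. At inverse-polynomial accuracy the running time is $2^{O(\log^3 n)}$, and we prove two matching lower bounds for the lazy simple random walk. Approximating the principal's beliefs requires $2^{\Omega(\log^3 n)}$ states. With general costs, no algorithm of any kind runs in time $2^{o(\log^3 n)}$ unless the Exponential Time Hypothesis fails.

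## 1 Introduction

Suppose a utility offers a household a payment each evening to postpone charging its car. The least acceptable payment is hidden and changes a little from day to day. The utility sees only whether each offer is taken. Its knowledge is always going stale, so it must keep weighing the cost of overpaying against the risk of a refusal.

Reddi and Brunskill [16] introduced Incentive Decision Processes (IDPs) to model such interactions. For a static threshold with $K$ possible values, they showed that only $O(K^2)$ beliefs are reachable, so exact planning is easy. For a threshold that takes $L$ small random steps, their reduction has $O(K^{2(L+1)})$ states. They suggested that the locality of the changes should allow a much smaller representation with little loss.

The underlying question is whether one can plan optimally against a drifting quantity that is seen only through comparisons. It also arises in posted pricing, in inventory control with censored demand, and in one-bit tracking. To our knowledge, all previous algorithms for it take exponential time at inverse-polynomial accuracy.

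We confirm the suggestion and determine how far the reduction can go.

1. For translation-invariant steps of bounded size, we compute an $\epsilon$-optimal policy in time $\mathrm{poly}(n)\,2^{O(\log L\log^2(L/\epsilon))}$ (Theorem 5.5). The preferences may change at every step, and the principal's actions may influence them.
2. We prove a corresponding bound for birth–death chains, in which the step probabilities depend on the hidden threshold (Theorem 6.2).
3. At inverse-polynomial accuracy, $2^{\Theta(\log^3 n)}$ belief states are necessary and sufficient. The lower bound holds within the model of [16] (Theorem 7.2).
4. Under the Exponential Time Hypothesis, the running time is also optimal up to the constant in the exponent (Theorem 7.3). This reduction uses costs that depend on the hidden state. Our algorithm allows such costs, whereas the costs in [16] are of a more restricted form.

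The upper bounds rest on a structural fact. Each response cuts the belief sharply, and the drift then smooths the cut. Although there may be many cuts, the recent ones leave a trace near only a constant number of points, at every time scale. A belief therefore consists of $O(\log L)$ smooth pieces, each with a short description. The lower bounds show that a principal can write a matching amount of information into the belief by choosing its offers.

## 2 Background

In a partially observable Markov decision process (POMDP), the *belief* is the conditional law of the hidden state given past actions and observations. Over a finite horizon, some deterministic policy is optimal.

We write measures as row vectors. The mass of $f$ is $|f|$, its restriction to $I$ is $f|_I$, and $\|\cdot\|$ is the $\ell_1$ norm. Convolution is denoted by $*$, and $\log$ is to base 2. We use the following standard statements.

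**Freedman's inequality [6].** Let $Y_u$ be a martingale with $Y_0=0$ and increments at most $R$ in absolute value. Let $\langle Y\rangle_u$ be the sum of the conditional variances of its first $u$ increments. Then
$$\Pr\big(\exists u:\ |Y_u|\ge r,\ \langle Y\rangle_u\le\sigma^2\big)\le 2\exp\Big(-\frac{r^2}{2\sigma^2+2Rr/3}\Big).$$

**Cauchy matrices [17].** If $u_1,\dots,u_k$ are distinct and positive and $\Gamma_{ij}=1/(u_i+u_j)$, then
$$(\Gamma^{-1})_{ij}=\frac{4u_iu_j}{u_i+u_j}\,\Pi_i\Pi_j,\qquad \Pi_i=\prod_{l\ne i}\frac{u_i+u_l}{u_i-u_l}.\tag{1}$$

**The Exponential Time Hypothesis (ETH) [10]** implies that 3-SAT on $v$ variables cannot be decided in time $2^{o(v)}$.

## 3 Related Work

General POMDP planning is PSPACE-hard [15]. Subexponential algorithms are known when each observation is consistent with few states [1], and under mixing assumptions [11]. Golowich, Moitra and Rohatgi [7] give an ETH-tight quasi-polynomial algorithm when distinct beliefs induce well-separated observation laws, and Dobson, Jog and Shiu [4] treat decodable POMDPs. In our setting a binary response cannot separate beliefs on three or more states, the history generally does not determine the state, and the walk mixes slowly.

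Several papers study drifting thresholds directly. Paes Leme et al. [14] determine, up to logarithmic factors, a seller's loss relative to one who knows the buyer's moving value. Mansourifard et al. [13] study percentile heuristics for tracking a Markov chain from censored observations. Cregg et al. [2] obtain near-optimal zero-delay codes by quantizing beliefs. Our aim is to approach the optimum of each instance with a subexponential bound on computation. The closest result remains Theorem 8.1 of [16].

We borrow several ideas. Hsu, Lee and Rong [9] showed that a small cover of the relevant beliefs makes planning efficient, and Lemma 5.4 is a variant of their argument. The Fourier sparsity in Lemma 5.2 follows Diakonikolas, Kane and Stewart [3]. Separating the recent past from a smoothed history is familiar from fast heat-equation solvers [8]. Lemma 6.1 uses the passage-time factorization that goes back to Karlin and McGregor [12]. Lemma 7.1 uses functions biorthogonal to exponentials, as in boundary control of the heat equation [5].

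## 4 Dynamic Incentive Decision Process Model

The hidden threshold $X_t$ lies in $[K]=\{1,\dots,K\}$, and $X_1$ has a known prior $\mu$. At each step $t=1,\dots,H$, the principal chooses an action $a$ from a finite list $A_t$ and incurs a cost $c_t(a,X_t)\in[0,1]$. Each action comes with a partition $\mathcal I_a$ of $[K]$ into intervals. The principal observes the interval $I\in\mathcal I_a$ that contains $X_t$, and nothing else.

In [16], an action offers the incentive of index $a$. Its partition is $\{x\le a\},\{x>a\}$, and the cost depends only on the offer and the response. Other interval partitions describe censored demand and scalar quantizers.

A known set of $L\ge2$ steps before step $H$ are *change epochs*. The threshold moves after each epoch and is otherwise fixed. If a change can occur at any time, we take $L=H-1$. We consider two kinds of motion.

* **Shift dynamics.** The new threshold is $\mathrm{clip}(X_t+\xi)$, where $\mathrm{clip}$ maps an integer to the nearest point of $[K]$. The step $\xi\in\{-d,\dots,d\}$ is drawn afresh from a law that may depend on $(t,a,I)$. We treat $d$ as a constant.
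* **Birth–death dynamics.** The threshold moves according to a fixed irreducible tridiagonal stochastic matrix $P$.

The local changes of [16] are shift dynamics with a single law on $\{-d,0,d\}$. That paper does not specify the behavior at the ends of the range. A walk without ends is obtained here by enlarging $[K]$.

All data are rational and listed explicitly, so the input length $n$ is at least $K$ and $H$. Let $\mathrm{OPT}$ be the least expected total cost. For $\epsilon\in(0,1]$, a policy is *$\epsilon$-optimal* if its expected total cost is at most $\mathrm{OPT}+\epsilon H$.

A finite set $\mathcal C$ of distributions is a *$\delta$-cover* if, for every deterministic policy and every $k\le L$, the belief just after the $k$th change has expected $\ell_1$ distance at most $\delta$ from $\mathcal C$.

## 5 IDPs with Shift Dynamics

We begin with the form of the belief. Fix a deterministic policy and a history $h$ of positive probability that ends just after the $k$th change. Let $Z_u$ be the threshold after $u$ changes, so that $Z_u=\mathrm{clip}(Z_{u-1}+\xi_u)$.

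The history determines the laws used to draw $\xi_1,\dots,\xi_k$. For $u<k$ it also determines an interval $I_u$, the intersection of the responses concerning $Z_u$. Put $I_k=[K]$, and say that a path *survives* if $Z_u\in I_u$ for all $u$.

Let $\mathbb Q_h$ be the law under which $Z_0\sim\mu$ and the steps are independent, with the laws determined by $h$. By Bayes' rule, the posterior of $(Z_0,\xi_1,\dots,\xi_k)$ is $\mathbb Q_h$ conditioned on survival. The belief $b_h$ is the resulting law of $Z_k$. The survival probability can be exponentially small, so we must measure errors after conditioning.

Fix an integer $\ell\ge\max(2,\log L)$, and put $\eta=2^{-\ell}$ and $J=\lceil\log L\rceil$. For $0\le j\le J$, define
$$\sigma_j^2=2^jd^2\ell,\qquad r_j=3\sigma_j\sqrt\ell .$$
Let $s_j$ be the least $s\ge0$ such that the variances of $\xi_{s+1},\dots,\xi_k$ under $\mathbb Q_h$ sum to at most $\sigma_j^2$. These steps form *window $j$*. Note that $s_J=0$.

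Within window $j$, write $S_u=\xi_{s_j+1}+\dots+\xi_u$. Let $M_u$ be the mean of $S_u$ and $\rho_j$ the law of $S_k$, both under $\mathbb Q_h$. Let $G_j$ be the event that $|S_u-M_u|\le r_j$ throughout the window, and let $\beta_j(h)$ be the posterior probability that $G_j$ fails.

With $R=2d$, $\sigma=\sigma_j$ and $r=r_j$, Freedman's bound is at most $2e^{-3\ell/2}\le\eta$. Hence
$$\mathbb Q_h(G_j)\ge1-\eta,\qquad \mathbb E_h\,\beta_j(h)\le L\eta.\tag{2}$$
For the second inequality, $\mathbb E_h\beta_j(h)$ is the probability that $G_j$ fails in the actual process. There the centered steps are martingale differences, and we take a union bound over the at most $L$ possible starts of the window.

The first lemma says that, away from four points, the belief looks as if it had evolved freely throughout the window.

**Lemma 5.1.** *For each $j$ there are a set $E_j$, consisting of four intervals of length $4r_j$, and a measure $\nu_j$ with $|\nu_j|\le2$, such that*
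$$\sum_{y\notin E_j}\big|b_h(y)-(\nu_j*\rho_j)(y)\big|\le\beta_j(h)+2\eta .$$
*If $s_j=0$, then $\nu_j$ is a multiple of the restriction of $\mu$ to an interval.*

*Proof.* We drop the subscript $j$. Define
$$x^-=\max_{s\le u\le k}(\min I_u-M_u),\qquad x^+=\min_{s\le u\le k}(\max I_u-M_u),$$
and let $D=[x^-+r,\,x^+-r]$, which may be empty. Let $p$ be the survival probability under $\mathbb Q_h$. For $x\in D$ put
$$\nu(x)=\mathbb Q_h\big(Z_s=x,\ Z_u\in I_u\text{ for all }u<s\big)/p,$$
and put $\nu=0$ elsewhere. This has the stated form when $s=0$. The paths on which $G$ fails have posterior mass $\beta(h)$. We divide the surviving paths in $G$ into three classes.

*Paths with $Z_s\in D$.* On $G$ we have $Z_s+S_u\in I_u$ throughout the window. Thus no clipping occurs, and every constraint in the window holds automatically. Under $\mathbb Q_h$ the steps in the window are independent of the past. This class therefore contributes exactly $\nu*\rho^G$ to $b_h$, where $\rho^G(y)=\mathbb Q_h(S_k=y,\,G)$. Its mass is at most 1, so (2) gives $|\nu|\le1/(1-\eta)\le2$. Consequently $\|\nu*\rho-\nu*\rho^G\|\le2\eta$.

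*Paths with $Z_s\notin D$ that are not clipped in the window.* Survival and $G$ imply $x^--r\le Z_s\le x^++r$. So $Z_s$ is within $r$ of $x^-$ or $x^+$, and $Z_k$ is within $2r$ of $x^-+M_k$ or $x^++M_k$.

*Paths that are clipped in the window.* Suppose the path visits 1; the case of $K$ is symmetric. Let $Z'$ start at $Z'_s=1$ and use the same steps. Since clipping is monotone, $Z'\le Z$, and the two paths agree from that visit onward. Let $z$ be the deterministic real path that starts at $z_s=1$, uses the mean steps, and is clipped to $[1,K]$. We claim that $|Z'_k-z_k|\le2r$.

If $Z'_k>z_k$, let $u$ be the last time with $Z'_u\le z_u$. At all later times $Z'>z\ge1$ and $z<K$. Hence $Z'$ is not clipped from below and $z$ is not clipped from above, so
$$Z'_k-z_k\le(S_k-M_k)-(S_u-M_u)\le2r.$$
The other sign is the same. Thus this class ends within $2r$ of one of two points determined by $h$.

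Taking $E$ to be the $2r$-neighborhood of the four points found above proves the lemma. □

We next show that free evolution has a short local description. A *wave* is a function
$$y\mapsto\frac1N\,\mathrm{Re}\sum_{\omega\in\Omega}\gamma_\omega e^{2\pi i\omega y/N},$$
where $N=O(r_J)$, the set $\Omega\subseteq\mathbb Z_N$ has $O(\ell)$ elements, and each $\gamma_\omega\in\eta(\mathbb Z+i\mathbb Z)$ has modulus at most 3. Since $\log N=O(\ell)$, a wave is specified by $O(\ell^2)$ bits.

**Lemma 5.2.** *Suppose that $j=0$ or that $\rho_j$ has variance at least $\sigma_j^2/2$. Let $\nu$ be a measure with $|\nu|\le2$, and let $F$ be an interval of length $O(r_j)$. Then on $F$, the function $\nu*\rho_j$ is within $\ell_1$ distance $O(r_j\eta)$ of a wave.*

*Proof.* Discard from $\nu$ every $x$ for which $x+M_k$ is farther than $r_j$ from $F$. By (2), this changes the convolution on $F$ by at most $2\eta$. The new convolution has mass at most $2\eta$ outside the set $F'$ of integers within $2r_j$ of $F$. Reducing it modulo $N=|F'|=O(r_j)$ therefore changes it on $F'$ by at most $2\eta$. The discrete Fourier coefficients of the reduced measure have modulus at most $2|\hat\rho_j(2\pi\omega/N)|$.

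Let $\xi'_u$ be an independent copy of $\xi_u$, and put $w_q=\sum_u\mathbb Q_h(|\xi_u-\xi_u'|=q)$, summing over the window. Then
$$|\hat\rho_j(\theta)|^2=\prod_u\Big(1-2\,\mathbb E\sin^2\tfrac{\theta(\xi_u-\xi'_u)}2\Big)\le\exp\Big(-2\sum_{q=1}^{2d}w_q\sin^2\tfrac{q\theta}2\Big).$$
The sum $\sum_qq^2w_q$ is twice the variance of $\rho_j$. So for $j\ge1$, some $q\le2d$ has $w_q=\Omega(\sigma_j^2)$. It follows that $|\hat\rho_j(2\pi\omega/N)|>\eta$ only if $q\omega$ is within $O(N\sqrt\ell/\sigma_j)=O(\ell)$ of a multiple of $N$. Multiplication by $q$ is at most $q$-to-one on $\mathbb Z_N$, so there are $O(\ell)$ such frequencies. For $j=0$ this count is immediate, because $N=O(\ell)$.

Keep these coefficients, rounded, and drop the rest. Each coefficient changes by at most $2\eta$. Each value of the function then changes by at most $2\eta$, for a total error of at most $2N\eta$. □

**Theorem 5.3.** *For $\delta\in(0,1]$, an IDP with shift dynamics has a $\delta$-cover of size $K^{O(1)}\,2^{O(\log L\log^2(L/\delta))}$. It can be listed in time polynomial in $n$ and this bound.*

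*Proof.* We encode an approximation to $b_h$. Let $j^*$ be the least $j$ with $s_j=0$. For $j<j^*$, the variance of window $j$ exceeds $\sigma_j^2-d^2\ge\sigma_j^2/2$. If $j^*\ge1$, the variance of window $j^*$ exceeds $\sigma_{j^*-1}^2=\sigma_{j^*}^2/2$. Thus Lemma 5.2 applies for all $j\le j^*$. Each $y\in[K]$ falls into one of three cases.

1. Suppose $y\notin E_{j^*}$. Write $\nu_{j^*}=c\mu_D$, where $c\le2$ and $\mu_D$ is the prior conditioned on an interval. We store $D$, the number $c$ rounded to a multiple of $\eta$, and an approximation to $\rho_{j^*}$. The last is a wave on the points within $r_{j^*}$ of the mean, extended by zero. It comes from Lemma 5.2 with $\nu$ a unit mass at 0. We use the resulting convolution at $y$.
2. Suppose $y\in E_{j^*}$ and $y\notin E_j$ for some $j<j^*$. Take the largest such $j$, so that $y$ lies in one of the four intervals of $E_{j+1}$. We use a wave approximating $\nu_j*\rho_j$ on that interval.
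3. Otherwise $y\in E_0$. There are $O(\ell)$ such points, and we store each $b_h(y)$ to precision $\eta$.

The positions of $D$ and $E_{j^*}$ take $O(\log K+\ell)$ bits. An interval of another $E_j$ matters only if it meets $E_{j^*}$, so it can be located by an offset of $O(\ell)$ bits. There are $O(J)$ waves. The whole code has $O(\log K+\ell^2\log L)$ bits.

By the two lemmas, the decoded vector is within $\sum_{j\le J}\beta_j(h)+O(r_J\eta)$ of $b_h$. Taking its positive part and normalizing at most doubles the error. (If the positive part is zero, any distribution will do.) We compute the result to $\ell_1$ precision $\eta$, using one common denominator for all codes.

By (2), the expected error is $O\big((JL+\ell\sqrt L)2^{-\ell}\big)$. This is at most $\delta$ for some $\ell=O(\log(L/\delta))$. The cover consists of the decodings of all possible codes. □

We now turn a cover into a finite planning problem. Let $P_{t,a,I}$ be the transition matrix after step $t$, which is the identity unless $t$ is an epoch. Algorithm 1 updates beliefs exactly between epochs. After an epoch it moves to a point of the cover and pays for the distance moved.

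> **Algorithm 1: Planning over a cover $\mathcal C$**
>
> Set $V_{H+1}=0$. For $t=H,\dots,1$, define the following functions of nonnegative vectors.
>
> 1. If $t$ is not an epoch, let $\bar V_{t+1}=V_{t+1}$. Otherwise let
> $$\bar V_{t+1}(g)=\min_{b\in\mathcal C}\Big\{|g|\,V_{t+1}(b)+H\,\big\|g-|g|b\big\|\Big\}.$$
> 2. Let
> $$V_t(f)=\min_{a\in A_t}\Big\{\langle f,c_t(a,\cdot)\rangle+\sum_{I\in\mathcal I_a}\bar V_{t+1}\big((f|_I)P_{t,a,I}\big)\Big\}.$$
> 3. Tabulate $V_t$ and the minimizers at the vectors $b|_I$, for $b\in\mathcal C\cup\{\mu\}$ and intervals $I$.
>
> The policy stores a vector, initially $\mu$, and follows the minimizers. After a response of zero stored probability, it continues arbitrarily.

The tabulated vectors are closed under this recursion, so the running time is polynomial in $n$ and the length of the list $\mathcal C$.

**Lemma 5.4.** *For either kind of dynamics, if $\mathcal C$ is a $\delta$-cover, then the policy of Algorithm 1 has expected cost at most $V_1(\mu)\le\mathrm{OPT}+5HL^2\delta$.*

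*Proof.* Start the policy at step $t$ with stored vector $f$. Let $\alpha(x)\in[0,H]$ be its expected remaining cost when the true state is $x$. Backward induction gives $\langle f,\alpha\rangle\le V_t(f)$. The only nontrivial step is a move from $g$ to a point $b\in\mathcal C$ with cost vector $\alpha'$, where
$$\langle g,\alpha'\rangle\le|g|\langle b,\alpha'\rangle+H\big\|g-|g|b\big\|.$$
This proves the first inequality.

Each step adds at most $|f|$ to the value and each epoch at most $2H|f|$ more, so $0\le V_t(f)\le H(2L+1)|f|$. At an epoch, $\bar V_{t+1}$ is therefore a minimum of $H(2L+3)$-Lipschitz functions. Line 2 increases a Lipschitz constant by at most 1, so every $V_t$ is $H(2L+4)$-Lipschitz. Hence at an epoch, for every distribution $b$,
$$\bar V_{t+1}(b)\le V_{t+1}(b)+H(2L+5)\,\mathrm{dist}(b,\mathcal C).$$
Let $b_t$ be the true beliefs under an optimal deterministic policy. Substituting its actions in line 2 gives $\mathbb E V_t(b_t)\le\mathbb E c_t+\mathbb E\bar V_{t+1}(b_{t+1})$. Summing over $t$ yields $V_1(\mu)\le\mathrm{OPT}+HL(2L+5)\delta$, and $2L+5\le5L$. □

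**Theorem 5.5.** *For an IDP with shift dynamics, an $\epsilon$-optimal policy and an estimate of $\mathrm{OPT}$ within $\epsilon H$ can be computed deterministically in time*
$$\mathrm{poly}(n)\cdot2^{O(\log L\,\log^2(L/\epsilon))}.$$

*Proof.* Apply Theorem 5.3 and Lemma 5.4 with $\delta=\epsilon/(5L^2)$. □

The running time is polynomial whenever $L/\epsilon\le2^{O(\log^{1/3}n)}$. For any $L$, an inverse-polynomial error in the *total* cost is achieved in time $2^{O(\log^3n)}$.

## 6 IDPs with Birth–Death Dynamics

We next let the step probabilities depend on the threshold. For example, preferences may be more volatile in one part of their range. Let $\pi$ be the stationary measure of $P$, scaled so that $\min\pi=1$, and put $\kappa=\max\pi$. A symmetric matrix has $\kappa=1$, however uneven its entries are.

There is now no common length scale, so we measure the size of an interval by counting eigenvalues. For an interval $B$, let $P_B$ be the corresponding principal submatrix. By reversibility,
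$$\tilde P_B=\mathrm{diag}(\pi)^{1/2}\,P_B\,\mathrm{diag}(\pi)^{-1/2}$$
is symmetric.

Let $\ell=\lceil C\log(\kappa KL/\delta)\rceil$ for a large constant $C$, and keep $\eta=2^{-\ell}$ and $J=\lceil\log L\rceil$. Put $\tau_j=2^{j+1}\ell$ and $z_j=1-\ell/\tau_j$. Call an eigenvalue *slow* at scale $j$ if it is at least $z_j$.

For $1\le j\le J$, partition $[K]$ from left to right into *blocks*, closing a block $B$ as soon as $P_B$ has $5\ell$ slow eigenvalues. By Cauchy interlacing, adding a state increases this count by at most one. So each block has exactly $5\ell$ slow eigenvalues, except that the last may have fewer. At scale 0, use blocks of $\tau_0$ consecutive states. Let $N_j(x)$ be the union of the block containing $x$ and the adjacent blocks.

**Lemma 6.1.** *From any state $x$, the chain leaves $N_j(x)$ within $\tau_j$ moves with probability at most $\eta$.*

*Proof.* At scale 0, leaving is impossible. For $j\ge1$, a path that leaves must at some time be at the near end of an adjacent block $B$, and then remain in $B$ until it exits through the far end. This block is not the last one.

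Starting from the near end, let $\Phi(z)$ be the generating function of the exit time, restricted to exits through the far end. Cramer's rule for a corner entry of $(I-zP_B)^{-1}$ gives $\Phi(z)=cz^{|B|}/\det(I-zP_B)$ for a constant $c$. Since $\Phi(1)\le1$,
$$\Phi(z_j)\le\prod_\lambda\frac{z_j(1-\lambda)}{(1-z_j)+z_j(1-\lambda)},$$
where the product is over the eigenvalues of $P_B$, all of which are less than 1. Every factor is at most 1, and each slow factor is at most $1/2$.

The probability of such an exit within $\tau_j$ moves is therefore at most $z_j^{-\tau_j}2^{-5\ell}\le2^{-3\ell}$. A union bound over two blocks and $\tau_j$ starting times finishes the proof, because $2\tau_j\le4^\ell$. □

**Theorem 6.2.** *For an IDP with birth–death dynamics, an $\epsilon$-optimal policy can be computed in time $\mathrm{poly}(n)\,2^{O(\log L\log^2(\kappa KL/\epsilon))}$.*

*Proof.* We construct a $\delta$-cover, using the notation $Z_u,I_u,b_h$ of Section 5. Window $j$ now starts at $s_j=\max(0,k-\tau_j)$, and $G_j$ is the event that the path stays in $N_j(Z_{s_j})$ during the window. By Lemma 6.1, the posterior probability $\beta_j(h)$ that $G_j$ fails has expectation at most $\eta$.

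*Localization.* Put $x^-=\max_u\min I_u$ and $x^+=\min_u\max I_u$, over $s_j\le u\le k$. Let $D$ be the interval of states $x$ with $N_j(x)\subseteq[x^-,x^+]$, and define $\nu_j$ from $D$ as in Lemma 5.1. Paths that start the window in $D$ and satisfy $G_j$ meet all its constraints. As before, this gives $|\nu_j|\le2$, and their contribution to $b_h$ is within $2\eta$ of $\nu_jP^{k-s_j}$.

Now take a surviving path in $G_j$ that starts the window at $x\notin D$. The interval $N_j(x)$ meets every $I_u$ in the window, so its maximum is at least $x^-$ and its minimum is at most $x^+$. It is not contained in $[x^-,x^+]$, so it contains $x^-$ or $x^+$. Thus the path ends in a set $E_j$ consisting of two runs of at most five blocks, centered on the blocks of $x^-$ and $x^+$. We obtain
$$\sum_{y\notin E_j}\big|b_h(y)-(\nu_jP^{k-s_j})(y)\big|\le\beta_j(h)+2\eta.$$

*Compression.* Let $j\ge1$ and let $F$ be one of the runs of $E_j$. We describe $\nu P^{\tau_{j-1}}$ on $F$, for any measure with $|\nu|\le2$. Extend $F$ by up to two blocks on each side to obtain $F'$. By Lemma 6.1, replacing $\nu P^{\tau_{j-1}}$ with $(\nu|_{F'})P_{F'}^{\tau_{j-1}}$ changes it on $F$ by at most $2\eta$.

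The matrix $\tilde P_{F'}$ differs from the direct sum of its at most nine blocks by a matrix of rank at most 16. Hence it has at most $45\ell+16$ slow eigenvalues. Conjugating by $\mathrm{diag}((-1)^x)$ turns $-\tilde P_{F'}$ into $\tilde P_{F'}$ minus twice its nonnegative diagonal. So the same bound holds for the number of eigenvalues that are at most $-z_j$.

Expand in an orthonormal eigenbasis of $\tilde P_{F'}$. The coefficients of $(\nu|_{F'})\,\mathrm{diag}(\pi)^{-1/2}$ have Euclidean norm at most 2. Multiplication by $\mathrm{diag}(\pi)^{1/2}$ takes a Euclidean unit vector to a vector of $\ell_1$ norm at most $\sqrt{\kappa K}$. Dropping the eigenvalues of modulus below $z_j$ therefore costs at most
$$2\sqrt{\kappa K}\,z_j^{\tau_j/2}\le2\sqrt{\kappa K}\,e^{-\ell/2}.$$
The remaining $O(\ell)$ coefficients can be stored in $O(\ell^2)$ bits, with rounding error $O(\ell\eta\sqrt{\kappa K})$. The eigenvectors depend only on $F'$ and can be computed to the required precision in polynomial time.

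*Assembly.* Use the three cases in the proof of Theorem 5.3, with these expansions in place of waves. In the first case, $c\mu_DP^k$ is computed directly from $c$, $D$ and $k$. In the third, $E_0$ again has $O(\ell)$ points. Since $\log K\le\ell$, the code has $O(\ell^2\log L)$ bits. Its expected error is $O(J\ell\sqrt{\kappa K}e^{-\ell/2})$, which is at most $\delta$ when $C$ is large. Lemma 5.4 completes the proof. □

## 7 Lower Bounds

The cover has $\log L$ scales, about $\ell$ coefficients per scale, and about $\ell$ bits per coefficient. We now show that all three factors are needed. We use the walk that moves by $+1$ or $-1$ with probability $1/4$ each and otherwise stays put. It belongs to both of our classes, with $\kappa=1$.

Fix an integer $\ell\ge2$, and put $m=2^\ell$ and $k=\ell^2$. Let $u_1=1$ and $u_{i+1}=\lceil e^{1/\ell}u_i\rceil$, so that $u_k\le ke^\ell$. Let $T\ge m$ be an integer to be chosen later, and put $L=Tu_k$. Until $T$ is chosen, factors written $2^{O(\ell)}$ do not depend on it.

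Label the states $-L,\dots,7L+1$. Give weight $x$ to each state $1\le x\le4L$, and weight 1 to the state $6L+1$. The prior is these weights divided by their sum $W$. We work with the unnormalized weights. Let $\psi$ be the indicator of $[1,5L]$ and $\chi$ the indicator of $\{x>5L\}$. In $L$ moves no path is clipped, and $\chi$ equals 1 exactly on the paths that started at $6L+1$.

Number the first steps $0,\dots,L-1$, and make each a change epoch. At step $L-Tu_i$, the principal chooses an offer $z_i\in\{0,\dots,m-1\}$ and learns whether the threshold is at most $z_i$. At the other steps the offer is 0.

The *main history* is the one in which all offers are refused. Its weight is at least $W/2$, because every path starting above $2L$ produces it. For $z=(z_1,\dots,z_k)$, let $f^z$ be its weight vector on the positive states after the last change. Then $\langle f^z,\chi\rangle=1$.

Let $Q$ be the transition kernel on the positive integers, with paths removed when they reach 0. Define
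$$w_a(x)=x\,\mathbb 1[1\le x\le a],\qquad g_{i,a}=w_aQ^{Tu_i},\qquad y(a)=\sum_{x=1}^ax^2 .$$
The function $y$ is injective and integer valued, and $y(a)\le m^3$ for $a<m$. The next lemma says that each offer can be recovered by a linear test on the final belief.

**Lemma 7.1.** *There are a number $R=2^{O(\ell)}$ and rational functions $\zeta_1,\dots,\zeta_k$ on the state space such that, for every $z$,*
$$\Big\|f^0-f^z-\sum_ig_{i,z_i}\Big\|\le2^{O(\ell)}T^{-3/2},\tag{3}$$
$$\big|\langle f^z,\zeta_i\rangle-y(z_i)\big|\le2^{O(\ell)}T^{-1/2}.\tag{4}$$
*They satisfy $|\zeta_i|\le5LR(\psi+W\chi)$, and their values can be computed in time $\mathrm{poly}(L)$.*

*Proof.* The functions $\sin(x\theta)$ are eigenfunctions of $Q$ with eigenvalues $\cos^2(\theta/2)$. Since $\cos^2(\theta/2)\le e^{-\theta^2/4}$ on $[0,\pi]$,
$$Q^\tau(x,x')=\frac2\pi\int_0^\pi\sin(x\theta)\sin(x'\theta)\cos^{2\tau}(\theta/2)\,d\theta\le3xx'\tau^{-3/2}.\tag{5}$$

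The function $x\mapsto x$ is invariant under the symmetric kernel $Q$. So if all offers are 0, the weight at each $1\le x\le m$ remains exactly $x$. For general $z$, let $e_i\le w_{z_i}$ be the weight that offer $i$ removes from the positive states. By linearity,
$$f^0-f^z=\sum_ie_iQ^{Tu_i}.$$
The deficit $w_{z_i}-e_i$ comes from earlier removals, each at least $T$ moves old. By (5), it is at most $3km^4T^{-3/2}$ at each point. Summing over the points and over $i$ proves (3). The vector in (3) is supported on $[1,2L]$.

Next let $\Gamma_{ij}=1/(u_i+u_j)$. The spacing of the $u_i$ gives $(u_i+u_l)/|u_i-u_l|\le\coth\frac{|i-l|}{2\ell}$. Therefore the products in (1) satisfy
$$\ln|\Pi_i|\le2\int_0^\infty\ln\coth\frac{s}{2\ell}\,ds=\frac{\pi^2\ell}2.$$
It follows that $R=\max_i\sum_j|(\Gamma^{-1})_{ij}|$ is $2^{O(\ell)}$. The polynomials $p_i(v)=\sum_j(\Gamma^{-1})_{ij}v^{u_j-1}$ satisfy $|p_i|\le R$ on $[0,1]$, and
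$$\int_0^1v^{u_j}p_i(v)\,dv=\mathbb 1[i=j].$$

Let $U_{x-1}(\cos\theta)=\sin(x\theta)/\sin\theta$ be the Chebyshev polynomial of the second kind. On $[-1,1]$ we have $|U_{x-1}|\le x=U_{x-1}(1)$. Markov's inequality for derivatives of polynomials then gives $|U_{x-1}(c)-x|\le x^3(1-c)$. For $x\ge1$ define
$$\phi_i(x)=\int_0^1U_{x-1}(2v^{1/T}-1)\,p_i(v)\,dv,$$
and put $\phi_i(x)=0$ for $x\le0$. Then $|\phi_i(x)|\le Rx$ for $x\ge1$. Integrating term by term shows that these values are rational and efficiently computable.

As a function of $x$, the Chebyshev factor is an eigenfunction of $Q$ with eigenvalue $v^{1/T}$. Applying $Q^{Tu_j}$ thus multiplies the integrand by $v^{u_j}$, and
$$\big|(Q^{Tu_j}\phi_i)(x)-x\,\mathbb 1[i=j]\big|\le2Rx^3\int_0^1(1-v^{1/T})\,dv\le\frac{2Rx^3}T .$$
Hence $\langle g_{j,a},\phi_i\rangle$ is within $2Rm^5/T$ of $y(a)\mathbb 1[i=j]$.

On $[1,2L]$ we have $|\phi_i|\le2LR=2^{O(\ell)}T$. Together with (3), this shows that $\langle f^0-f^z,\phi_i\rangle$ is within $2^{O(\ell)}T^{-1/2}$ of $y(z_i)$. The functions
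$$\zeta_i=\langle f^0,\psi\phi_i\rangle\,\chi-\psi\phi_i$$
now have all the stated properties. □

**Theorem 7.2.** *There are a constant $C$ and infinitely many $L$ with the following property. Some IDP with $K=O(L)$, accept-or-refuse offers and the lazy simple random walk has no $L^{-C}$-cover of size less than $2^{(\log^3L)/C}$.*

*Proof.* Choose $T=2^{O(\ell)}$ so that the error in (4) is at most $0.1$. Then $\log L=\Theta(\ell)$. Let $b^z$ be the belief at the end of the main history.

Suppose $z_i\ne z'_i$, and consider the function $\zeta_i-y(z_i)\chi$. Its integral against $b^z$ is at most $0.2/W$ in absolute value, and its integral against $b^{z'}$ is at least $0.9/W$ in absolute value. Both $W$ and the supremum of the function are at most $2^{O(\ell)}$. The $m^k=2^{\ell^3}$ beliefs $b^z$ are therefore pairwise at distance at least $2^{-O(\ell)}$.

Each $b^z$ occurs with probability at least $1/2$ under some policy. A $\delta$-cover must contain a point within $2\delta$ of each, and these points are distinct when $\delta=L^{-C}$ and $C$ is large. □

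Theorem 7.2 does not involve the costs, and it limits only methods that cover the beliefs. The next theorem applies to all algorithms.

**Theorem 7.3.** *Assume ETH. There is a constant $C$ such that, for $\epsilon=n^{-C}$, no algorithm running in time $2^{o(\log^3n)}$ estimates $\mathrm{OPT}$ within $\epsilon H$, or outputs an $\epsilon$-optimal deterministic finite-state policy. This holds for the model of Section 4 with binary responses and the lazy simple random walk.*

*Proof.* Take a 3-SAT formula, padded to have $\ell^3$ variables, with $M=O(\ell^9)$ distinct clauses. Divide the variables into $k$ groups of $\ell$, and read $z_i$ as an assignment to group $i$. Let $S_c$ be the set of at most three groups that meet clause $c$, and let $n_i$ be the number of clauses that meet group $i$. Put $\Lambda=30m^3LR$. We specify rewards as functions of the hidden state and convert them to costs at the end.

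*Rewards.* Choosing the offer $z_i$ earns
$$-\big(n_i\,y(z_i)^2+M\Lambda\,|g_{i,z_i}|\big)\chi.$$
The other offers earn nothing. After the $L$ changes we add one step for each clause. In these steps the threshold does not move and the responses are uninformative. At the step for clause $c$, the principal may pass and earn 0. It may instead name values $(z'_i)_{i\in S_c}$ that satisfy $c$, and earn
$$\varrho_{c,z'}=\sum_{i\in S_c}\big(2y(z_i')\zeta_i-y(z_i')^2\chi\big)+\Lambda\big(\langle f^0,\psi\rangle\chi-\psi\big)+(3m^6+1)\chi .$$

*Histories other than the main one.* Here $\chi=0$ with certainty, so the offers earn 0. The choice of $\Lambda$ makes $\varrho_{c,z'}\le0$ wherever $\chi=0$. Passing is therefore optimal, and these histories contribute 0.

*The main history.* A deterministic policy fixes a vector $z$ along this history. By (3) and (4), and since $\Lambda=2^{O(\ell)}T$, the quantity $\langle f^z,\varrho_{c,z'}\rangle$ is within $2^{O(\ell)}T^{-1/2}$ of
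$$\sum_{i\in S_c}\Big(y(z_i)^2-\big(y(z_i)-y(z_i')\big)^2\Big)+\Lambda\sum_{i=1}^k|g_{i,z_i}|+3m^6+1 .$$
Choose $T=2^{O(\ell)}$ so that this error is at most $1/(10M)$. The displayed expression is at least 1, so naming values is better than passing.

The rewards for the offers cancel the terms $y(z_i)^2$ and $\Lambda|g_{i,z_i}|$. Given $z$, the best total weighted reward is therefore within $0.1$ of
$$M(3m^6+1)-\sum_c\ \min_{z'\text{ satisfying }c}\ \sum_{i\in S_c}\big(y(z_i)-y(z_i')\big)^2 .$$
The subtracted sum is 0 if $z$ satisfies the formula, and at least 1 otherwise.

*Size and accuracy.* All rewards, the total weight $W$ and the horizon are at most $2^{O(\ell)}$ in absolute value. A common affine map turns the rewards into costs in $[0,1]$ and leaves a gap of $2^{-O(\ell)}H$ between satisfying and unsatisfying choices of $z$. The instance has length $n=2^{\Theta(\ell)}$ and is constructed in time $2^{O(\ell)}$.

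For large $C$, an estimate of $\mathrm{OPT}$ within $n^{-C}H$ thus decides the formula. So does an $\epsilon$-optimal policy, since we can run it along the main history and test its $z$. A running time of $2^{o(\log^3n)}$ would decide 3-SAT in time $2^{o(\ell^3)}$, contradicting ETH. □

## 8 Discussion and Extensions

We close with two consequences of the upper bounds and the limits of our results.

**Discounting.** Costs may depend on the step, so a discount factor $\gamma<1$ can be absorbed into them. An infinite horizon can be truncated after $O\big(\frac1{1-\gamma}\log\frac1{\epsilon(1-\gamma)}\big)$ steps with total error $\epsilon$. The running time is then quasi-polynomial in $1/(1-\gamma)$ and $1/\epsilon$, even if the preferences never stop changing.

**Several agents.** Suppose that $U$ thresholds have independent priors and each response concerns one agent. Suppose also that each threshold moves independently, given the action and that agent's own response. The belief is then a product. Conditioning on the other agents' randomness makes a joint policy deterministic for the remaining agent, so a product of $(\delta/U)$-covers is a $\delta$-cover. Algorithm 1, with boxes in place of intervals, remains quasi-polynomial for polylogarithmic $U$.

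**Open questions.** Theorem 7.3 uses costs that depend on the time and the hidden state. We have not ruled out a fully polynomial scheme for the stationary payment costs of [16]. By Theorem 7.2, such a scheme could not work by covering the beliefs of all policies. Our upper bounds also do not address noisy responses, large jumps, correlated thresholds for several alternate actions, or a hard cap on the number of changes when their times are unknown.

## 9 Conclusion

A hidden threshold that drifts locally has exponentially many reachable beliefs, but under any policy the belief is close on average to a function made of a few smooth pieces. This reduces the dependence on the number of preference changes from exponential to quasi-polynomial, for arbitrary priors and costs. At inverse-polynomial accuracy, $2^{\Theta(\log^3n)}$ belief states are necessary and sufficient. For general costs and under ETH, the same expression gives the time needed to plan.
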